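# Exceptional Learning Rates in Stationary Ergodic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which small constant learning rates the ordinary differential equation associated with a learning algorithm remains valid over an infinite training period, if the patterns are only known to be stationary and ergodic. For algorithms governed by products of symmetric matrices, we show that a set of learning rates can be exceptional if and only if a Wiener-type series of logarithmic capacities converges. In particular, one input sequence can defeat all rational learning rates, whereas none can defeat all rates in the Cantor set. The result is applied to saddle points of back-propagation and to normalized Hebbian feature extraction.

## 1 Introduction

Kuan & Hornik (1990) showed that an on-line algorithm

$$\theta_{n+1}=\theta_n+\epsilon\,Q(z_n,\theta_n) \tag{1}$$

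follows the ODE $\dot\theta=\mathbf E\,Q(z_0,\theta)$ for a number of steps of order $1/\epsilon$. Their theorem asks nothing of the dependence among the patterns $z_n$ beyond stationarity and ergodicity, and it holds however $\epsilon$ approaches zero. A constant rate, though, is usually chosen because learning is meant to go on indefinitely. Suppose therefore that first $n\to\infty$ and only then $\epsilon\to0$. *Along which learning rates is the prediction of the ODE still correct?*

Most earlier work on long training periods adds structure. For principal component analysis, Chen et al. (2018) and Kumar & Sarkar (2023) assume rapidly mixing or Markovian inputs. Benaïm et al. (2023) obtain the averaged growth rate for cooperative linear systems.

The closest results concern adversarial inputs. With a prescribed step size, Oja's algorithm can suffer linear regret (*Linear regret for Oja's algorithm*, 2026). Buzaglo, Garber, Hazan & Shamir (2026), who credit the failure of fixed step sizes to Zheng, prove that a random step size gives nearly optimal regret. Their estimates average over the step size, and so control the *length* of the set of bad rates. They do not tell which sets can be bad for a single input sequence, and they cannot distinguish between sets of length zero.

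We determine these sets exactly. The right measure of size turns out to be logarithmic capacity. We prove a capacity bound which does not involve the dependence structure of the patterns at all. We then show that every set of the size allowed by this bound is bad for some bounded, stationary and ergodic sequence.

Section 2 states the theorem. Section 3 applies it to back-propagation and to feature extraction, and the appendix contains its proof.

## 2 Convergence of the growth rates

Consider (1) with a linear update,

$$\theta_{n+1}=(I+\epsilon H_n)\theta_n,\qquad H_n=H(z_n), \tag{2}$$

where $\theta_n\in\mathbb R^d$ and $0<\epsilon\le1$. As section 3 shows, this case also governs some nonlinear algorithms. We write $'$ for transpose and $\|\cdot\|$ for the operator norm, and impose two conditions.

**[A 1]** The sequence $\{H_n\}$ is stationary and ergodic.

**[A 2]** The matrices $H_n$ are real and symmetric, and $h_n=\|H_n\|$ is integrable.

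Symmetry holds for linearized gradient methods and for Hebbian learning. No mixing condition is assumed.

Let $P_n(\epsilon)=(I+\epsilon H_{n-1})\cdots(I+\epsilon H_0)$ and fix $1\le p\le d$. The product of the $p$ largest singular values of a matrix $P$ is $\|\wedge^pP\|$. By the subadditive ergodic theorem (Kingman, 1973), with probability one,

$$\lim_n\frac1n\log\|\wedge^pP_n(\epsilon)\|=\lim_n\frac1n\mathbf E\log\|\wedge^pP_n(\epsilon)\|=\inf_n\frac1n\mathbf E\log\|\wedge^pP_n(\epsilon)\|=:L_p(\epsilon). \tag{3}$$

This is the sum of the $p$ largest Lyapunov exponents of (2). Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbf EH_0$, with orthonormal eigenvectors $u_1,\dots,u_d$, and put $\Lambda_p=\lambda_1+\dots+\lambda_p$. The ODE predicts that the shortfall

$$\Delta_p(\epsilon)=\Lambda_p-L_p(\epsilon)/\epsilon$$

tends to zero. We call a set $S\subset(0,1]$ which accumulates at $0$ *exceptional* for $\{H_n\}$ if $|\Delta_p(\epsilon)|$ stays bounded away from zero as $\epsilon\to0$ in $S$.

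For a compact set $K\subset[\frac12,1]$, define $\gamma(K)$ by

$$\frac1{\gamma(K)}=\inf_\sigma\iint\log\frac1{|s-t|}\,d\sigma(s)\,d\sigma(t),$$

where $\sigma$ ranges over the probability measures on $K$. Thus $e^{-1/\gamma(K)}$ is the logarithmic capacity of $K$. Extend $\gamma$ to relatively open sets by the supremum over compact subsets, and to arbitrary sets by the infimum over relatively open supersets. An interval of length $\ell$ has $\gamma=1/\log(4/\ell)$, so that always $\gamma<\frac12$. Also, $\gamma$ is countably subadditive (Ransford, 1995, section 5.1).

**Definition.** *Let $I_k=(2^{-k-1},2^{-k}]$. A set $S\subset(0,1]$ is thin if*

$$\Gamma(S):=\sum_{k\ge0}\gamma\big(2^k(S\cap I_k)\big)<\infty .$$

This is the form which minimal thinness at a boundary point of a half-plane (Lelong-Ferrand, 1949) takes for subsets of the normal at that point. Finally, put

$$b(\epsilon)=\mathbf E\big[h_0-\epsilon^{-1}\log(1+\epsilon h_0)\big].$$

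By dominated convergence, $b$ is continuous and tends to zero with $\epsilon$.

**Theorem.** *(i) Assume [A 1] and [A 2]. For every $\delta>0$,*

$$\Gamma\big(\{\epsilon:\Delta_p(\epsilon)>\delta+p\,b(\epsilon)\}\big)\le\frac{40\,p\,\mathbf Eh_0}{\delta}. \tag{4}$$

*Moreover, $\Delta_p(\epsilon)\to0$ as $\epsilon\to0$ outside a thin set.*

*(ii) Let $S$ be thin, let $\Gamma(S_0)=0$, and let $0<\kappa<1$. There is a stationary and ergodic sequence of centered random unit vectors $x_n\in\mathbb R^2$ with $\mathbf P(x_n=\pm e_1)\ge1-\kappa$ such that, for $H_n=x_nx_n'$,*

$$L_1(\epsilon)/\epsilon\to\tfrac12\quad\text{as }\epsilon\to0\text{ in }S,\qquad L_1(\epsilon)=\tfrac12\log(1+\epsilon)\quad\text{for all }\epsilon\in S_0. \tag{5}$$

*In particular, a set accumulating at $0$ is exceptional for some sequence satisfying [A 1] and [A 2] if and only if it is thin.*

In (ii), $e_1$ is the first coordinate vector, so $\lambda_1\ge1-\kappa$. Since $\det(I+\epsilon x_nx_n')=1+\epsilon$, the value $\frac12\log(1+\epsilon)$ is the smallest one possible. The two exponents coincide although almost all patterns lie on the same axis.

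A thin set is small in the ordinary sense. A subset of the line has length at most four times its capacity, whence $\int_Sd\epsilon/\epsilon\le8\,\Gamma(S)$ for Borel sets $S$. The following examples show that the criterion is much finer than this.

- Every countable set has $\Gamma=0$. All rational learning rates can therefore fail at once.
- The middle-third Cantor set is not thin, because infinitely many $I_k$ contain a copy of it whose relative size is bounded below. Although it has length zero, it contains, for every input sequence, rates $\epsilon_j\to0$ with $\Delta_p(\epsilon_j)\to0$.
- A set consisting of one interval of length $2^{-k}\exp(-k^a)$ in each $I_k$, $k\ge1$, can be exceptional exactly when $a>1$.

## 3 Applications

### 3.1 Error Back-Propagation

For a smooth network function $F(x,\theta)$ and bounded patterns $z_n=(x_n,y_n)$, back-propagation is (1) with

$$Q(z,\theta)=-\tfrac12\nabla_\theta|y-F(x,\theta)|^2 .$$

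Its ODE is the gradient flow of $\Phi(\theta)=\frac12\mathbf E|y_0-F(x_0,\theta)|^2$.

Suppose that $Q(z,\theta^*)=0$ for all $z$. An example is the zero weight vector of a network with one layer of arctangent hidden units and no biases. The linearization at $\theta^*$ has the form (2), with symmetric $H_n$ and $\mathbf EH_0=-\nabla^2\Phi(\theta^*)$. We call $\theta^*$ a strict saddle if $\lambda_1>0$. Such a point is unstable for the ODE, and $L_1(\epsilon)$ is the exponent which measures its instability for the algorithm.

**Corollary 1.** *(a) If the patterns are stationary and ergodic and $\theta^*$ is a strict saddle, then $\{\epsilon:L_1(\epsilon)\le0\}$ is thin.*

*(b) Let $S$ be thin, and consider the single unit $F(x,\theta)=1-\cos(\theta'x)$, $\theta\in\mathbb R^2$. There is a bounded, stationary and ergodic pattern sequence for which $0$ is a strict saddle and yet, for every sufficiently small $\epsilon\in S$ and every rational $\epsilon\in(0,\frac15]$, it almost surely attracts a (random) neighborhood of initial weights.*

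Part (a) follows from (i). For (b), put $\tilde\epsilon=3\epsilon/(1-2\epsilon)$ for $\epsilon\le\frac15$. Each $I_k$ meets the images of at most three intervals $I_l$ under this map. After rescaling, the maps involved have Lipschitz constant at most $5$, and so lower $1/\gamma$ by at most $\log5$. By subadditivity, the image $\tilde S$ of $S\cap(0,\frac15]$ is thin.

Apply (ii) with $\tilde S$, with $S_0$ the rationals in $(0,1]$, and with $\kappa=\frac1{10}$. Let $\Sigma$ be the covariance matrix and $\tilde L_1$ the exponent of the resulting sequence. Replace each $x_n$ by the two patterns $(x_n,1)$ and $(x_n^\perp,-2)$, where $x^\perp$ is $x$ turned through a right angle. With a uniformly random phase, the new sequence is stationary and ergodic.

At $\theta^*=0$ we have $H(x,y)=y\,xx'$. Its mean $\frac32\Sigma-I$ has a positive eigenvalue, so $0$ is a strict saddle. On the other hand,

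$$(I-2\epsilon\,x^\perp x^{\perp\prime})(I+\epsilon\,xx')=(1-2\epsilon)(I+\tilde\epsilon\,xx').$$

Hence $L_1(\epsilon)=\frac12[\log(1-2\epsilon)+\tilde L_1(\tilde\epsilon)]$. By (5), this is $-\epsilon/4+o(\epsilon)$ on $S$, and equals $\frac14\log[(1+\epsilon)(1-2\epsilon)]<0$ for rational $\epsilon$.

It remains to pass from $L_1(\epsilon)<0$ to attraction. Choose $l$ and $\eta>0$ with $\mathbf E\log(\|P_l\|+\eta)<0$. Let $P^{(n)}$ be the product of the $l$ factors starting at time $n$. For $\theta_n$ in a small nonrandom ball,

$$|\theta_{n+l}|\le(\|P^{(n)}\|+\eta)\,|\theta_n| .$$

By the ergodic theorem, the averages of $\log(\|P^{(n)}\|+\eta)$ converge along each residue class modulo $l$, and at least one of the limits is negative. Along that class the products of these factors are bounded and tend to zero. All sufficiently small initial weights therefore remain in the ball and converge to $0$. ∎

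### 3.2 Feature Extraction by Normalized Hebbian Learning

Let the inputs $x_n\in\mathbb R^d$ be stationary, ergodic and square integrable, with $\Sigma=\mathbf Ex_nx_n'$. The network output is $y_n=A_nx_n$, where the $p\times d$ matrix $A_n$ has orthonormal rows. The next matrix $A_{n+1}$ is obtained by orthonormalizing the rows of

$$A_n+\epsilon\,y_nx_n'=A_n(I+\epsilon\,x_nx_n').$$

This is Oja's algorithm (Oja, 1982; Oja & Karhunen, 1985). Let $A_0$ be uniformly distributed and independent of the inputs. The long-run excess reconstruction error is

$$R(\epsilon)=\limsup_{N\to\infty}\frac1N\sum_{n<N}\big(\Lambda_p-\operatorname{tr}A_n\Sigma A_n'\big).$$

Limits of $R(\epsilon)$ are understood in the essential supremum norm.

**Corollary 2.** *(a) $R(\epsilon)\to0$ as $\epsilon\to0$ outside a thin set.*

*(b) Let $\Sigma$ be any positive definite matrix with trace one and $\lambda_p>\lambda_{p+1}$, and let $S$ be thin. There are stationary and ergodic inputs of unit length, with mean zero and covariance $\Sigma$, such that $R(\epsilon)\to(\lambda_p-\lambda_{p+1})/2$ as $\epsilon\to0$ in $S$.*

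*(c) For $d=2$ and $p=1$, there are stationary and ergodic inputs of unit length with $\lambda_1\ge0.99$ such that, almost surely, $\limsup_NN^{-1}\sum_{n<N}y_n^2\le\frac12$ for every rational $\epsilon\in(0,1]$ and every $A_0$.*

In (c), the algorithm extracts no more variance than a direction drawn at random.

To prove (a), take $H_n=x_nx_n'$. We show that $R(\epsilon)-\Delta_p(\epsilon)\to0$ as $\epsilon\to0$, without exceptions. Step $n$ increases the logarithm of the volume spanned by the columns of $P_nA_0'$ by

$$v_n=\tfrac12\log\big(1+(2\epsilon+\epsilon^2h_n)|y_n|^2\big).$$

By the theorem of Oseledets (1968), the vectors of $\wedge^p\mathbb R^d$ which grow at a rate below $L_p$ form a proper subspace. The wedge product of the rows of $A_0$ almost surely avoids it, so the averages of $v_n$ converge to $L_p(\epsilon)$.

Both $v_n/\epsilon$ and $|y_n|^2$ lie in $[0,h_n]$. Together with $0\le u-\log(1+u)\le u^2/2$, this gives

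$$\big|v_n/\epsilon-|y_n|^2\big|\le h_n\min(1,3\epsilon h_n).$$

The expectation of the right-hand side tends to zero with $\epsilon$.

Next let $\Pi_n=A_n'A_n$ and $Z_n=x_nx_n'-\Sigma$, so that $|y_n|^2-\operatorname{tr}A_n\Sigma A_n'=\operatorname{tr}\Pi_nZ_n$. Every unit vector in the range of $\Pi_{n+1}$ has the form $u+\epsilon H_nu$, with $u$ in the range of $\Pi_n$ and $|u|\le1$. Hence $\|\Pi_{n+1}-\Pi_n\|\le\epsilon h_n$. Freezing $\Pi_n$ over sliding windows of length $l$ and using the ergodic theorem, we obtain

$$\limsup_N\Big|\frac1N\sum_{n<N}\operatorname{tr}\Pi_nZ_n\Big|\le d\,\mathbf E\Big\|\frac1l\sum_{i<l}Z_i\Big\|+d\,\mathbf E\Big[\min\Big(1,\epsilon\sum_{i<l}h_i\Big)\frac1l\sum_{i<l}\|Z_i\|\Big].$$

This bound vanishes as $\epsilon\to0$ and then $l\to\infty$. The claim follows, and (i) gives (a).

For (b), place the sequence of (ii) in the plane of $u_p$ and $u_{p+1}$, so that its covariance is $s\,u_pu_p'+(1-s)u_{p+1}u_{p+1}'$ with $s\ge1-\kappa$. Put

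$$\alpha=\frac{\lambda_p-\lambda_{p+1}}{2s-1},\qquad\alpha_0=\lambda_{p+1}-\alpha(1-s),$$

and take $\kappa$ so small that $\alpha>0$ and $\alpha_0\ge0$.

After each pattern, insert a bounded random number of pairs $(u_p,u_{p+1})$ and of vectors $u_i$, $i\ne p,p+1$. Let these insertions be i.i.d. and independent of the sequence. Choose their means so that, per unit time, original patterns, pairs and $u_i$ occur with frequencies $\alpha$, $\alpha_0$ and $\lambda_i$. The stationary version of this sequence is a tower over an ergodic system, hence ergodic. It has covariance $\Sigma$, and independent random signs center it.

An inserted pair acts as the scalar $1+\epsilon$ on the plane. Along $S$, both exponents belonging to the plane, divided by $\epsilon$, therefore tend to $\alpha/2+\alpha_0=(\lambda_p+\lambda_{p+1})/2$. The other exponents are $\lambda_i\log(1+\epsilon)$. Thus $\Delta_p(\epsilon)\to(\lambda_p-\lambda_{p+1})/2$ along $S$.

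For (c), use (ii) with $S_0$ the rationals in $(0,1]$ and $\kappa=0.01$. By concavity, $v_n\ge y_n^2\log(1+\epsilon)$, while $\sum_{n<N}v_n\le\log\|P_N(\epsilon)\|$ for every $A_0$. The assertion follows from (3) and (5). ∎

The proofs use both symmetry and exact linearity. They do not cover nonsymmetric $H_n$. Nor do they cover the first order approximations to normalized Hebbian learning discussed by Kuan & Hornik, whose effective learning rate depends on the current weights.

## Appendix – Proof of the theorem

Write $|\nu|$ for the mass of a measure $\nu$, and $V^\nu(t)=\int\log(1/|t-s|)\,d\nu(s)$ for its potential. We use three classical facts.

- *Frostman's theorem* (Ransford, 1995, theorem 3.3.4). If $K\subset[\frac12,1]$ is compact and $\gamma(K)>0$, the probability measure of least energy on $K$ has potential at most $1/\gamma(K)$ everywhere. Equality holds on $K$ outside a set of capacity zero. This measure is called the equilibrium measure.
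- *The continuity principle* (ibid., theorem 3.1.3). If the potential of a compactly supported measure is finite and continuous when restricted to the support, it is continuous everywhere.
- *The Fejér–Riesz theorem.* Suppose a real Laurent polynomial of degree $N$ is invariant under $w\mapsto1/w$ and positive on the unit circle. Then it equals $f(w)f(1/w)$ for a real polynomial $f$ of degree $N$.

### Part (i)

We let the learning rate be complex. This device is familiar for Lyapunov exponents (Herman, 1983). Buzaglo et al. (2026) apply it to Oja's algorithm with essentially the rational function $g_n$ used below. In place of their average over step sizes we use the following capacity estimate, which follows the method of Ahlfors & Heins (1949) and Lelong-Ferrand (1949).

**Lemma 1.** *For finitely many $k$, let $K_k\subset I_k$ be compact with $\gamma_k=\gamma(2^kK_k)>0$. Let $\sigma_k$ be the equilibrium measure of $2^kK_k$, scaled back to $K_k$, and let $\sigma=\sum_k\gamma_k\sigma_k$. If $g$ is a real rational function with $g(0)=1$ and $|g(\zeta)|\le1$ for $\operatorname{Re}\zeta\ge0$, then*

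$$\int\frac1\epsilon\log\frac1{|g(\epsilon)|}\,d\sigma(\epsilon)\le-\frac{dg}{d\zeta}(0)\,\big(|\sigma|+20\big).$$

*Proof.* Let $\zeta_j$ be the zeros of $g$ in the open right half-plane, with multiplicity. The Poisson–Jensen formula reads

$$\log\frac1{|g(\epsilon)|}=\sum_j\log\Big|\frac{\epsilon+\bar\zeta_j}{\epsilon-\zeta_j}\Big|+\frac1\pi\int\frac{\epsilon}{\epsilon^2+t^2}\log\frac1{|g(it)|}\,dt .$$

Let $\mu$ have mass $2\operatorname{Re}\zeta_j/|\zeta_j|^2$ at each $\zeta_j$, and density $-\log|g(it)|/(\pi t^2)$ on the imaginary axis. Then

$$\frac1\epsilon\log\frac1{|g(\epsilon)|}=\int\Theta(\epsilon,\zeta)\,d\mu(\zeta),\qquad\Theta(\epsilon,\zeta)=\frac{|\zeta|^2}{4\epsilon\operatorname{Re}\zeta}\log\Big(1+\frac{4\epsilon\operatorname{Re}\zeta}{|\epsilon-\zeta|^2}\Big),$$

with $\Theta(\epsilon,it)=t^2/(\epsilon^2+t^2)$. As $\epsilon\downarrow0$ we have $\Theta\to1$, monotonically on the axis. Hence $|\mu|=-\frac{dg}{d\zeta}(0)$, and it suffices to prove that $\int(\Theta-1)\,d\sigma\le20$ for each $\zeta\ne0$.

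Put $r=|\zeta|$ and note that $\Theta\le r^2/|\epsilon-\zeta|^2$. We distinguish three ranges.

For $\epsilon\ge2r$, we have $\Theta\le1$.

For $\epsilon\le r/2$, we have $\Theta\le(1-\epsilon/r)^{-2}\le1+6\epsilon/r$. Only intervals $I_k$ with $2^{-k}<r$ meet this range. Since $\gamma_k<\frac12$, they contribute at most $\sum3\cdot2^{-k}/r\le6$.

The range $r/2<\epsilon<2r$ meets at most three intervals $I_k$, and each has $r<2\cdot2^{-k}$. If $\operatorname{Re}\zeta\le r/2$, then $\Theta\le\frac43$. Otherwise $\Theta\le2\log(3r/|\epsilon-\zeta|)$. Let $a$ be the point of $\bar I_k$ nearest to $\zeta$. In both cases,

$$\Theta-1\le1+2\log\frac6{2^k|\epsilon-a|},$$

and the right-hand side is positive on all of $I_k$. By Frostman's theorem, its integral against $\gamma_k\sigma_k$ is at most $\gamma_k(1+2\log6)+2<4.3$. This range thus contributes less than $13$. ∎

Let $U=[u_1,\dots,u_p]$ and

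$$g_n(\zeta)=\frac{\det\big(U'P_n(\zeta)U\big)}{\prod_{j<n}(1+\zeta h_j)^p}.$$

By symmetry, $\|I+\zeta H_j\|\le|1+\zeta h_j|$ for $\operatorname{Re}\zeta\ge0$, so lemma 1 applies to $g_n$. Moreover,

$$-\frac1n\mathbf E\,\frac{dg_n}{d\zeta}(0)=p\,\mathbf Eh_0-\Lambda_p=:c\le2p\,\mathbf Eh_0 .$$

Since $|\det(U'P_nU)|\le\|\wedge^pP_n\|$, (3) gives

$$\liminf_n\frac1{n\epsilon}\mathbf E\log\frac1{|g_n(\epsilon)|}\ge\frac{p\,\mathbf E\log(1+\epsilon h_0)-L_p(\epsilon)}\epsilon=c+\Delta_p(\epsilon)-p\,b(\epsilon).$$

Let $S_\delta$ be the set in (4), and take the $K_k$ inside it. Taking expectations in lemma 1 and applying Fatou's lemma, we get $(c+\delta)|\sigma|\le c(|\sigma|+20)$, that is,

$$\sum_k\gamma_k\le20c/\delta .$$

By (3), $L_p$ is an infimum of upper semicontinuous functions, so $S_\delta$ is relatively open. The supremum over the $K_k$ now yields (4).

Choose $k_1<k_2<\cdots$ such that the terms with $k\ge k_j$ in $\Gamma(S_{1/j})$ sum to less than $2^{-j}$. The set which agrees with $S_{1/j}$ on $I_k$ for $k_j\le k<k_{j+1}$ is thin. Outside it, $\limsup_{\epsilon\to0}\Delta_p(\epsilon)\le0$.

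For the opposite inequality, fix $n$. The quantity $(n\epsilon)^{-1}\log\|\wedge^pP_n(\epsilon)\|$ is at most $pn^{-1}\sum_{j<n}h_j$. As $\epsilon\to0$, it tends to the sum of the $p$ largest eigenvalues of $n^{-1}\sum_{j<n}H_j$. By (3) and Fatou's lemma, the expectation of this sum bounds $\limsup_{\epsilon\to0}L_p(\epsilon)/\epsilon$. By the mean ergodic theorem, the expectation tends to $\Lambda_p$ as $n\to\infty$. Thus $\liminf_{\epsilon\to0}\Delta_p(\epsilon)\ge0$, and (i) is proved.

### Part (ii)

A *word* $W=(x_1,\dots,x_N)$ is a finite sequence of unit vectors in $\mathbb R^2$. Its normalized product is

$$[W](\epsilon)=(1+\epsilon)^{-N/2}(I+\epsilon x_Nx_N')\cdots(I+\epsilon x_1x_1').$$

This matrix has determinant one and satisfies $0\le\log\|[W]\|\le N\epsilon/2$. Reversing the word transposes it.

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Every $2\times2$ matrix $M$ of determinant one satisfies

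$$M'JM=J. \tag{6}$$

A word and its reversal therefore cancel if they are separated by a word which acts like $J$. Destroying growth by exchanging the expanding and contracting directions is the idea of Mañé and Bochi (Bochi, 2002). Here the exchange has to be made by a short word, and for many learning rates at once.

The next lemma provides such a word. Its two tools, completion by spectral factorization and splitting into factors of degree one, come from filter bank theory (Vaidyanathan, 1993) and are also used in quantum signal processing (Haah, 2019).

**Lemma 2.** *There is an absolute constant $C\ge1$ with the following property. For all integers $m,n\ge1$ and all $t_1,\dots,t_n\in[\frac12,1]$, there is a word $B$ of length $100mn$ such that, for $t\in[\frac12,1]$,*

$$[B](t/m)=\beta(t)J+T(t),\qquad|\beta(t)|\le C^n,\qquad\|T(t)\|\le C^n\prod_i|t-t_i| ,$$

*where $\beta(t)$ is a scalar.*

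*Proof.* Write $w=1+\epsilon$ and $s(w)=(2+w^m+w^{-m})/4$. If $w=1+t/m$ with $t\in[\frac12,1]$, then $\frac32\le w^m\le e$. Hence $\frac{25}{24}\le s\le2$ and $|ds/dt|\le1$ there. Let $s_i$ be the value of $s$ at $t_i$, and set

$$q(w)=\prod_{i=1}^n s(w)^{24}\,\frac{s_i-s(w)}{s_i-1}.$$

This is a real Laurent polynomial of degree $D=25mn$, with $q(1/w)=q(w)$ and $q(1)=1$. It satisfies

$$|q(1+t/m)|\le(24\cdot2^{24})^n\prod_i|t-t_i| . \tag{7}$$

On the unit circle, $0\le s\le1$. Each factor of $q$ then lies between $0$ and $s^{24}(1+24(1-s))\le(se^{1-s})^{24}\le1$, so $0\le q\le1$ there.

By the Fejér–Riesz theorem, $2-q^2=f(w)f(1/w)$. After multiplying $f$ by $\pm w^{-D}$, we may assume that it contains only the powers $w^{-D},\dots,w^D$ and that $f(1)=1$. Put $\beta=1-q^2$ and

$$G(w)=\begin{pmatrix}q(w)f(w)&-\beta(w)\\ \beta(w)&q(w)f(1/w)\end{pmatrix}.$$

Then $G(1)=I$ and $\det G=q^2(2-q^2)+(1-q^2)^2=1$. Also $G(1/w)'G(w)=I$.

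On the circle, $|f|\le\sqrt2$ and $|\beta|\le1$. The maximum principle gives $|f(w^{\pm1})|\le\sqrt2\,w^D$ and $|\beta(w)|\le w^{2D}$ for $w\ge1$. At $w=1+t/m$ we have $w^D\le e^{25n}$. Together with (7), this shows that $G(1+t/m)$ has the asserted form.

It remains to realize $G$ by a word. The matrix $Y=w^{2D}G$ is a real polynomial matrix with

$$Y(1)=I,\qquad Y(1/w)'Y(w)=I,\qquad\det Y=w^N,$$

where $N=4D=100mn$. We claim that every such matrix is a product of $N$ factors $I+(w-1)xx'$ with $|x|=1$.

If $N=0$, then $Y(1/w)'=Y(w)^{-1}$ is a polynomial in $w$, so $Y$ is constant and equals $I$. If $N\ge1$, choose a real unit vector $x$ with $x'Y(0)=0$. Then

$$\big(I+(w-1)xx'\big)^{-1}Y=\big(I+(w^{-1}-1)xx'\big)Y$$

is a polynomial matrix with the same properties and determinant $w^{N-1}$. Induction proves the claim, and the resulting word has $[B]=w^{-N/2}Y=G$. ∎

The points $t_i$ will be taken from the following lemma.

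**Lemma 3.** *(a) Let $X\subset[\frac12,1]$ be nonempty and $\eta>0$. There are at most countably many nonzero measures $\nu_i$ on $[\frac12,1]$, with continuous potentials, such that $\sum_i|\nu_i|\le\gamma(X)+\eta$ and $\sum_iV^{\nu_i}\ge1$ everywhere on $X$.*

*(b) Let $\nu$ be a nonzero measure on $[\frac12,1]$ with continuous potential. For all large $n$, there are $t_1,\dots,t_n\in[\frac12,1]$ such that*

$$\sum_i\log\frac1{|t-t_i|}\ge\frac n{2|\nu|}V^\nu(t)\qquad\text{for all }t\in[\tfrac12,1].$$

*Proof.* (a) Take a relatively open $O\supset X$ with $\gamma(O)\le\gamma(X)+\eta$, and exhaust it by increasing compact sets $K_l$ of positive length. Let $\mu$ be a weak limit point of the equilibrium measures of the $K_l$, multiplied by $\gamma(K_l)$. Then $|\mu|\le\gamma(O)$. By Frostman's theorem and lower semicontinuity of the kernel, $V^\mu\le1$.

Lebesgue measure on an interval has a continuous potential, and sets of capacity zero have length zero. Hence, by Fubini's theorem and weak convergence, $V^\mu$ has average $1$ over every nondegenerate compact interval in $O$.

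Let such an interval have an endpoint $t\in O$ and shrink to it. The average of $\log(1/|\cdot-s|)$ over the interval is nonnegative and at most $3+\log(1/|t-s|)$. To see the upper bound, treat separately the cases where $|t-s|$ is above or below twice the length. Dominated convergence gives $V^\mu(t)=1$.

By Lusin's theorem, $\mu$ is the sum of its restrictions $\nu_i$ to disjoint compact sets, on each of which $V^\mu$ is continuous. On the $i$-th set, $V^{\nu_i}=V^\mu-V^{\mu-\nu_i}$ is both lower and upper semicontinuous. By the continuity principle, it is continuous everywhere.

(b) On $[\frac12,1]$ we have $V^\nu/|\nu|\ge\log2$. By Dini's theorem, $V^\nu$ is the uniform limit there of the potentials formed with the kernel truncated from above. For a fixed truncation, these potentials converge uniformly when empirical measures $n^{-1}\sum_i\delta_{t_i}$ converge weakly to $\nu/|\nu|$. Removing the truncation only increases the left-hand side. ∎

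**Choice of the measures.** We form a list of pairs $(k_j,\nu_j)$, $j\ge1$, and write $\rho_j=|\nu_j|$.

For each $k\ge k_*$ for which $S$ meets $I_k$, include twice the measures given by lemma 3(a) for $X=2^k(S\cap I_k)$ and $\eta=2^{-k}$, paired with $k$. For each $k$ for which $S_0$ meets $I_k$, include infinitely many such families for $X=2^k(S_0\cap I_k)$. If the list is finite, extend it by small multiples of Lebesgue measure on $[\frac12,1]$.

Since $\Gamma(S)<\infty$ and $\Gamma(S_0)=0$, we can take $k_*$ so large, and the remaining values of $\eta$ so small, that $\sum_j\rho_j\le\kappa/200$. Define $\omega_j(\epsilon)=\frac14V^{\nu_j}(2^{k_j}\epsilon)$ on $I_{k_j}$, and $\omega_j=0$ elsewhere. Each $\omega_j$ is finite and nonnegative, and

$$\sum_j\omega_j\ge\tfrac12\ \text{ on }S\cap(0,2^{-k_*}],\qquad\sum_j\omega_j=\infty\ \text{ on }S_0. \tag{8}$$

**Construction of the words.** Let $W_0=(e_1)$, and suppose that $W_{j-1}$, of length $N_{j-1}$, has been defined. Put $m=2^{k_j}$. Choose $n\ge N_{j-1}$ and points $t_i$ for $\nu_j$ as in lemma 3(b), and let $B_j$ be the word of lemma 2. Let $r$ be the least integer with $2rN_{j-1}\ge mn/\rho_j$.

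The word $W_j$ consists of $r$ copies of $W_{j-1}$, then $B_j$, then $r$ reversed copies of $W_{j-1}$. As $\rho_j\le\frac1{200}$, its length satisfies

$$mn/\rho_j\le N_j\le mn/\rho_j+102mn\le2mn/\rho_j. \tag{9}$$

In particular, $B_j$ makes up a fraction at most $100\rho_j$ of $W_j$. Let

$$a_j(\epsilon)=\frac{\log\|[W_j](\epsilon)\|}{N_j\,\epsilon}\in[0,\tfrac12].$$

For every $\epsilon$, submultiplicativity gives $a_j\le a_{j-1}+50\rho_j$.

For $\epsilon\in I_{k_j}$ we can do better. With $M=[W_{j-1}]^r$, (6) yields

$$[W_j]=M'[B_j]M=\beta J+M'TM .$$

By lemmas 2 and 3(b),

$$\log\|[W_j]\|\le\log(2C^n)+\Big(N_j\,\epsilon\,a_{j-1}-\frac n{2\rho_j}V^{\nu_j}(m\epsilon)\Big)^+ .$$

By (9), $n/(2\rho_j)\le N_j\epsilon\le2n/\rho_j$. With $C_1=\max(50,\,2\log(2C))$, we conclude that for all $\epsilon\in(0,1]$,

$$a_j\le(a_{j-1}-\omega_j)^++C_1\rho_j .$$

Iterating from any index $i\ge1$ gives

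$$\limsup_ja_j(\epsilon)\le\Big(\frac12-\sum_{j\ge i}\omega_j(\epsilon)\Big)^++C_1\sum_{j\ge i}\rho_j. \tag{10}$$

If $\epsilon\in S_0$, the first term vanishes for every $i$ by (8), so $a_j(\epsilon)\to0$. If $\epsilon\in S\cap I_k$ with $k\ge k_*$, it vanishes when $i$ is the first index with $k_i=k$. This index tends to infinity with $k$. Hence

$$\lim_ja_j=0\ \text{ on }S_0,\qquad\limsup_ja_j(\epsilon)\to0\ \text{ as }\epsilon\to0\text{ in }S. \tag{11}$$

**The input sequence.** Let $\mathbf P_i$ be the law of the periodic repetition of $W_i$ with a uniformly random phase. The space of sequences of unit vectors is compact. Let $\mathbf P$ be a weak limit point of the $\mathbf P_i$; it is stationary.

For $i>j$, the word $W_i$ is made up of copies of $W_j$, reversed copies of $W_j$, and other letters. The other letters have proportion at most $\tau_j=100\sum_{i>j}\rho_i$. Taking $j=0$ shows that the closed event $\{x_0=e_1\}$ has $\mathbf P$-probability at least $1-\tau_0\ge1-\kappa$.

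Under $\mathbf P_i$, a window of length $l$ consists of complete copies, at most $2N_j$ letters of incomplete copies, and other letters whose expected number is at most $\tau_jl$. Therefore

$$\mathbf E\log\|[(x_0,\dots,x_{l-1})](\epsilon)\|\le\epsilon\,\big(a_jl+N_j+\tau_jl/2\big).$$

The integrand is continuous, so the bound also holds under $\mathbf P$. Dividing by $l$ and letting first $l$ and then $j$ tend to infinity, we obtain

$$0\le L_1(\epsilon)-\tfrac12\log(1+\epsilon)\le\epsilon\limsup_ja_j(\epsilon).$$

Together with (11), this gives (5).

**Ergodicity.** Let $\varphi$ be a continuous function of $s$ consecutive letters, with $|\varphi|\le1$. Let $c_j$ be $1/N_j$ times the sum of $\varphi$ over the windows of length $s$ inside $W_j$, and define $c_j^*$ likewise for the reversal of $W_j$. The two words differ only in their middle parts, so

$$|c_j-c_j^*|\le200\rho_j+2s/N_j .$$

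Let $\bar\varphi_l$ be the average of $\varphi$ over $l$ consecutive positions. The decomposition of a window used above gives

$$\mathbf E|\bar\varphi_l-c_j|\le200\rho_j+3s/N_j+2\tau_j+4N_j/l$$

under each $\mathbf P_i$ with $i>j$, and hence under $\mathbf P$.

Let $l\to\infty$ and then $j\to\infty$, noting that $N_j\ge2N_{j-1}$. The limit of $\bar\varphi_l$ provided by the ergodic theorem is an $L^1$ limit of constants, so it is constant. Functions such as $\varphi$ are dense in $L^1(\mathbf P)$, and thus $\mathbf P$ is ergodic.

Finally, multiply the $x_n$ by independent fair signs. This centers them, preserves ergodicity, and leaves the matrices $x_nx_n'$ unchanged. This proves (ii).

For the last assertion of the theorem, a thin set accumulating at $0$ is exceptional by (ii) with $\kappa<\frac12$. Conversely, by (i), an exceptional set is contained in a thin set apart from finitely many of the $I_k$, and so is thin itself. ∎
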